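# The Price of Unnormalized Features in Infinite-horizon Average-reward Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei et al. (2021) prove regret $\tilde O(H\sqrt{d^3T})$ for average-reward linear MDPs with $d$ features and bias span at most $H$. Their analysis first normalizes the features, a step commonly regarded as costless. We show that it is worth a factor of $\sqrt d$. If the learner can evaluate the features but is not told which states the MDP contains, every algorithm suffers regret $\Omega(\sqrt{d^3HT})$ for $T\ge d^3H$. The best previous lower bound is $\Omega(d\sqrt{HT})$. Under a standard cryptographic assumption, our bound also applies to polynomial-time learners that receive a circuit for the features on a known state space. We then give a computationally inefficient algorithm that attains $\tilde O(\sqrt{d^3HT})$ with no bound on any norm. Given the whole feature set, the same algorithm attains $\tilde O(d\sqrt{HT})$.

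## 1 Introduction

Wei et al. (2021) gave the first regret bounds for infinite-horizon linear MDPs that require only the Bellman optimality equation. Their algorithm FOPO has regret $\tilde O(H\sqrt{d^3T})$, where $H$ bounds the span of the optimal bias function. Later algorithms reach this bound efficiently (Hong and Tewari, 2025), while the lower bound stands at $\Omega(d\sqrt{HT})$ (Wu et al., 2022).

These upper bounds assume that the features and the unknown parameters have small norms. Wei et al. justify this in their Lemma 8: map the minimum-volume ellipsoid enclosing the features to the unit ball, and the parameters become small automatically. Later work cites this lemma to treat the assumption as free.

The transformation, however, needs the *set* of all features of the MDP. Being able to evaluate the feature map is a much weaker ability. For example, a learner can apply an encoder to any image without knowing which images its environment can produce. We determine what this difference costs (Table 1).

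Our first result is that, without the feature set, the exponent $3/2$ of the dimension cannot be improved. We construct an ergodic MDP with at most $d/2$ states that poses $\Theta(d)$ independent $\Theta(d)$-dimensional problems in turn, using only $d$ features. A variant shows that a complete description of the feature map does not help a polynomial-time learner. (Section 3)

Our second result is a matching algorithm. It builds coordinates from the states it has visited and replaces them only $\tilde O(d)$ times. It also improves the dependence on the span from $H$ to $\sqrt H$. (Section 4)

The lower bound is consistent with the normalization lemma. Every hard instance can be normalized, but the transformation depends on what the learner is trying to find out. The bound does not apply to a learner who is handed normalized features.

**Table 1.** Regret for average-reward linear MDPs when $T\ge d^3H$.

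| Result | Regret | What the learner has |
|---|---|---|
| Wei et al. (2021); Hong and Tewari (2025) | $\tilde O(H\sqrt{d^3T})$ | normalized features |
| Wu et al. (2022) | $\Omega(d\sqrt{HT})$ | normalized features |
| Theorem 2 | $\Omega(\sqrt{d^3HT})$ | the feature map, but not the state space |
| Theorem 3 (conditional) | $\Omega(\sqrt{d^3HT})$ | both, and polynomial time |
| Theorem 6(a) | $\tilde O(\sqrt{d^3HT})$ | features of visited states |
| Theorem 6(b) | $\tilde O(d\sqrt{HT})$ | the whole feature set |

**Related work.** The norm assumptions go back to the episodic model of Jin et al. (2020). The closest work on removing them is by Zhou (2026), who obtains regret scaling as $d^{5/2}$ in episodic constrained linear MDPs. That algorithm rebuilds a barycentric spanner (Awerbuch and Kleinberg, 2008) whenever a state is not covered, which happens $\tilde O(d^2)$ times per stage. Our Lemmas 4 and 8 follow the change-of-measure and rank argument of Zhou's Proposition 1. We tolerate uncovered states, which saves a factor of $d$ in the number of rebuilds.

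Gales et al. (2022) study linear bandits with an unknown parameter norm. For online linear regression, Chen et al. (2026) show that sublinear regret uniform over all scales is impossible for $d>1$ with adversarial covariates, and possible with smooth ones. We know of no earlier lower bound showing that normalization changes the minimax rate of a linear MDP.

Our construction has two ancestors. Each of its stages is a version of the two-state hypercube instance of Wu et al. (2022), which builds on Jaksch et al. (2010). Contexts of growing scale that disclose a parameter piece by piece come from Li et al. (2019), where they yield a factor $\sqrt{\log T}$ for linear bandits. The new step is to generate such a sequence from a single transition kernel of low rank.

Our algorithm combines the gain maximization and lazy updates of FOPO, tests on summed Bellman errors in the style of Jiang et al. (2017), and a total-variance argument in the style of Azar et al. (2013).

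## 2 Preliminaries

The learner knows a measurable space $\bar{\mathcal X}$, a finite action set $\mathcal A$, and a measurable map $\Phi:\bar{\mathcal X}\times\mathcal A\to\mathbb R^d$. The MDP has an *unknown* measurable state space $\mathcal X\subseteq\bar{\mathcal X}$, a reward $r:\mathcal X\times\mathcal A\to[-1,1]$, and a transition kernel $p$. From a fixed $x_1\in\mathcal X$, the learner repeatedly chooses $a_t$ and observes $r_t=r(x_t,a_t)$ and $x_{t+1}\sim p(\cdot|x_t,a_t)$.

We write $pv(x,a)=\int v(x')\,p(dx'|x,a)$, and $\mathbb E_t$ for expectation given the history through $a_t$. Throughout, $H\ge6$ is known.

**Assumption 1 (Bellman optimality equation).** There are $J^*\in\mathbb R$ and bounded measurable $v^*,q^*$ such that, on $\mathcal X\times\mathcal A$,
$$J^*+q^*=r+pv^*,\qquad v^*(x)=\max_a q^*(x,a),\qquad \sup v^*-\inf v^*\le H.$$

Then $J^*\in[-1,1]$ is the optimal average reward, and the regret is $\mathrm{Reg}_T=\sum_{t=1}^T(J^*-r_t)$. We center the solution so that $|v^*|\le H/2$. This gives $|q^*|\le H/2+2\le H-1$.

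**Assumption 2 (Linear MDP, no norm bounds).** There are $\theta\in\mathbb R^d$ and a vector $\mu$ of $d$ finite signed measures on $\mathcal X$ such that $r(x,a)=\Phi(x,a)^\top\theta$ and $p(\cdot|x,a)=\Phi(x,a)^\top\mu$ on $\mathcal X\times\mathcal A$.

Since $\Phi^\top\mu(\mathcal X)=1$, constants are linear in the features. Hence
$$q^*=\Phi^\top w^*,\qquad w^*=\theta-J^*\mu(\mathcal X)+\int v^*\,d\mu .$$
Wei et al. use their transformation to obtain $\|\Phi\|\le\sqrt2$ and $\|w^*\|\le(2+H)\sqrt d$. It requires the following knowledge, which we assume only where stated.

**Assumption 3 (Known feature set).** The learner is told $\mathcal X$, and $\Phi$ is bounded on $\mathcal X\times\mathcal A$.

## 3 Lower Bounds

A $k$-dimensional problem played for $T/m$ steps costs regret of order $k\sqrt{HT/m}$, so $m$ independent ones cost $k\sqrt{mHT}$. The obstacle is that the MDP must remember which problem is active. Giving each problem its own features takes $mk$ dimensions. We use only $3m+k$.

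### 3.1 The construction

Fix an integer $1\le m\le\min\{d/4,T\}$ and set
$$k=d-3m,\qquad \rho=\frac m{16T},\qquad \gamma=\frac2H,\qquad \Delta=\min\Big\{\frac14,\ \frac k{65}\sqrt{\frac{mH}T}\Big\}.$$
The actions are $\mathcal A=\{\pm1\}^k$. The space $\bar{\mathcal X}$ consists of all tuples $x=(b_1,\dots,b_{j-1};s)$ with $j\in[m]$, $b_i\in\{\pm1\}^k$ and $s\in\{\pm1\}$. We call $j$ the *level* of $x$ and $s$ its *sign*. With $e_j$ the $j$-th unit vector of $\mathbb R^m$, let
$$\Phi(x,a)=(e_j,\ s\,e_j,\ \psi,\ \chi),\qquad \psi=\rho^{m-j}a,\qquad \chi_i=\rho^{m-j}\langle a,b_i\rangle\,\mathbf 1[i<j]\quad(i\in[m]).$$

Each secret $b=(b_1,\dots,b_m)\in(\{\pm1\}^k)^m$ defines an MDP $M_b$. Its states are the $2m$ tuples that list a prefix of $b$. The reward is $s$, and the initial state has level $1$ and sign $-1$.

A transition from level $j$ and sign $s$ under action $a$ first draws $Z$ with $\Pr[Z=z]=(1-\rho)\rho^z$ for $z=0,1,\dots$.

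- If $i=j+Z\le m$, the new level is $i$, and the new sign has mean $(1-\gamma)s+\gamma\Delta\langle a-b_j,b_i\rangle/k$.
- Otherwise the new level is $1$, and the new sign has mean $(1-\gamma)s$.

All these means have magnitude at most $1-\gamma/2$.

The dimension stays small because of the identity
$$\rho^{i-j}\langle a,b_i\rangle\,\mathbf 1[j\le i]=\rho^{i-m}\big(\langle\psi,b_i\rangle-\chi_i\big).\tag{1}$$
All levels share the block $\psi$. Below level $i$, the contribution of $b_i$ through this block decays exactly like the probability of jumping to level $i$. Above level $i$, the vector $b_i$ is public, and the single coordinate $\chi_i$ cancels its contribution.

**Lemma 1.** Each $M_b$ is ergodic and satisfies Assumptions 1 and 2, with $J^*=0$ and $v^*(x)=s/\gamma$. At a state $x$ of level $j$,
$$v^*(x)-q^*(x,a)\ \ge\ \frac\Delta k\,\big|\{c:a_c\ne b_{j,c}\}\big|.$$

### 3.2 Guarantees

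**Theorem 2.** For every algorithm there is a $b$ such that, on $M_b$,
$$\mathbb E[\mathrm{Reg}_T]\ \ge\ \tfrac1{2080}\min\{T,\ d\sqrt{mHT}\}.$$
In particular, for all $d\ge4$ and $T\ge1$, the choice $m=\min\{\lfloor d/4\rfloor,T\}$ gives $\Omega(\min\{T,\sqrt{d^3HT}\})$.

The learner here knows $\Phi$ on all of $\bar{\mathcal X}$, the reward function, and the family $\{M_b\}$. The features have entries of magnitude at most $d$. By (1), $w^*$ can be taken with entries of magnitude at most $\max\{H,(16T)^m\}$, so the construction needs only polynomially many bits.

For $m=1$ the state space is known, and we recover the rate $d\sqrt{HT}$ under Assumption 3.

One might hope to recover the normalization by inspecting the code of the feature map. The next result rules this out for efficient learners. It assumes a non-interactive bit commitment scheme that is perfectly binding and is hiding against polynomial-size circuits. Such a scheme exists if one-way permutations secure against such circuits exist (Goldreich, 2001, Section 4.4.1).

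**Theorem 3.** Assume such a scheme, and fix $d,H,T,m$ as above. Consider a randomized learner that receives a Boolean circuit computing the features on a known space $\mathcal X$ of bit strings. Suppose it runs in time polynomial in the size of the circuit, with arbitrary dependence on $d,H,T$. Then the bound of Theorem 2 holds for some MDP that satisfies Assumptions 1 and 2 on all of $\mathcal X$.

## 4 Optimism with Lazy Bases

The lower bound changes the scale of the features $\Theta(d)$ times. We now show that a learner never needs to change coordinates more than $\tilde O(d)$ times.

**Local coordinates.** Given a list of states, consider their feature vectors over all actions, and let $d'$ be the dimension of their span. The *basis* of the list consists of $d'$ of these vectors with maximal volume, with ties broken lexicographically by time and action.

Let $c(x,a)\in\mathbb R^{d'}$ be the coordinates, in this basis, of the orthogonal projection of $\Phi(x,a)$ onto the span. A state $x$ is *covered* if, for every $a$, the vector $\Phi(x,a)$ lies in the span and $\|c(x,a)\|_\infty\le1$. By Cramer's rule, every state in the list is covered.

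**Candidates.** Let $\mathcal G=[-H,H]\cap\frac1{dT}\mathbb Z$ and $\mathcal J=[-1,1]\cap\frac1T\mathbb Z$. For $w\in\mathcal G^{d'}$, put $q_w=c^\top w$ and
$$O_w=\{x:\ x\text{ is not covered, or }|\max_a q_w(x,a)|>H\},\qquad v_w(x)=\mathbf 1[x\notin O_w]\max_aq_w(x,a).$$
Thus $|v_w|\le H$. The temporal-difference error of a candidate $f=(w,J)$ is
$$D_t(f)=r_t-J+v_w(x_{t+1})-q_w(x_t,a_t).$$

**Records.** A *record* is an interval $P$ of steps together with weights $\alpha_t\in[-1,1]$. For the $i$-th record, define
$$S_i(f)=\sum_{t\in P_i}\alpha_tD_t(f),\qquad U_i(f)=\sum_{t\in P_i}\alpha_t^2D_t(f)^2.$$
With $V$ and $\beta$ as in Algorithm 1, we call $f$ *feasible* if
$$\max_iU_i(f)\le V\qquad\text{and}\qquad\sum_iS_i(f)^2\le4\beta^2.\tag{2}$$

### 4.1 Algorithm and guarantees

**Algorithm 1: Optimism with Lazy Bases (OLB)**

*Parameters:* $\delta\in(0,1)$, $\iota=\lceil\ln(10T/\delta)\rceil$, $\kappa=13d\iota$, $K=N=6d\iota$, and
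$$L=\Big\lceil\frac T{KN}+10^6dH\iota\Big\rceil,\qquad V=50HL\iota,\qquad\beta=90\sqrt{dHL\iota^3}.$$

1. **Start an epoch** at the current step $t_0$. Compute the basis of $x_1,\dots,x_{t_0}$. Let $\mathcal W$ be the set of $w$ for which none of these states lies in $O_w$. Delete all records.
2. **Start a phase.** Choose a feasible $g=(w,J)\in\mathcal W\times\mathcal J$ with the largest $J$. If none is feasible, choose any pair.
3. At each step $t$, play $a_t\in\arg\max_aq_w(x_t,a)$, and set $\alpha^{(1)}_t=\mathbf 1[x_t\notin O_w]$ and $\alpha^{(2)}_t=v_w(x_t)/H$. After observing $x_{t+1}$, apply the first rule that fits, if any:
   - **(a)** If, for some $w'\in\mathcal W$, the set $O_{w'}$ contains $5\kappa$ terms of the sequence $x_{t_0+1},\dots,x_{t+1}$, go to 1.
   - **(b)** If $|\sum_\tau\alpha_\tau^{(h)}D_\tau(g)|\ge7\beta$ for some $h\in\{1,2\}$, where $\tau$ runs over this phase, record the phase with weights $\alpha^{(h)}$ and go to 2.
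   - **(c)** If the phase has lasted $L$ steps, go to 2.

The first weight detects a shortfall in reward. The second detects large fluctuations of $v_w$, which is what gives $\sqrt H$ in place of $H$.

The analysis rests on two lemmas. Both assume $T\ge dH$, and both hold on a single event of probability at least $1-\delta$.

**Lemma 4.** There are at most $N$ epochs.

**Lemma 5.** Every epoch has fewer than $N$ records, and every chosen candidate has $J\ge J^*$.

Under Assumption 3, we instead take a basis of maximal volume in the closure of $\Phi(\mathcal X\times\mathcal A)$. We let $\mathcal W=\{w:O_w\cap\mathcal X=\emptyset\}$ and $K=1$. Rule (a) then never applies.

**Theorem 6.** Under Assumptions 1 and 2, with probability at least $1-\delta$:

- **(a)** OLB has $\mathrm{Reg}_T=O(\iota^4\sqrt{d^3HT})$.
- **(b)** If Assumption 3 also holds, the variant above has $\mathrm{Reg}_T=O(\iota^3d\sqrt{HT})$.

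Taking $\delta=1/T$ gives the same rates in expectation. With Theorem 2, the minimax regret is therefore $\tilde\Theta(\min\{T,\sqrt{d^3HT}\})$ without Assumption 3, and $\tilde\Theta(\min\{T,d\sqrt{HT}\})$ with it. Part (b) is included to certify that the two rates differ.

## 5 Conclusions and Open Problems

The span dependence in the bound of Wei et al. can always be improved to $\sqrt H$. The factor $d^{3/2}$ can be improved to $d$ when the feature set is known, and it is optimal when the feature set must be discovered.

Three questions remain. First, OLB searches an exponentially large grid, and we do not know an efficient algorithm with its guarantee. Second, our hard instances mix slowly, so uniform mixing may remove the extra factor. Third, they use exponentially many actions, and we have not determined the rate for small action sets.

## A Auxiliary Lemmas

The first lemma is the determinant argument of Abbasi-Yadkori et al. (2011), written so that no feature norm appears.

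**Lemma 7.** Let $M\in[-R,R]^{n\times n}$ have rank at most $d$, and let $\epsilon>0$. Suppose that $|M_{jj}|\ge2\epsilon$ and $\sum_{i<j}M_{ij}^2\le\epsilon^2$ for all $j$. Then $n\le d\ln(1+ndR^2/\epsilon^2)$.

*Proof.* Let $d'$ be the rank, and choose $d'$ rows of maximal volume. By Cramer's rule, $M_{ij}=z_i^\top u_j$ with $z_i\in[-1,1]^{d'}$ and $u_j\in[-R,R]^{d'}$.

Put $\lambda=\epsilon^2/(dR^2)$ and $\Lambda_j=\lambda I+\sum_{i<j}z_iz_i^\top$. Then $u_j^\top\Lambda_ju_j\le2\epsilon^2$, so Cauchy–Schwarz gives $z_j^\top\Lambda_j^{-1}z_j\ge2$. Hence $\det\Lambda_{j+1}\ge3\det\Lambda_j$. Bounding the determinant by the trace gives $3^n\le(1+n/\lambda)^d$. ∎

The remaining lemmas concern OLB under Assumptions 1 and 2, with $T\ge dH$. We use $|\mathcal G|\le e^{2\iota}$ and $|\mathcal J|\le e^\iota$, as well as
$$L\ge10^6dH\iota,\qquad 1000\,\kappa H\le\beta,\qquad 7\beta\le L\iota.\tag{3}$$
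When $w\in\mathcal G^d$, only its first $d'$ coordinates are used.

For a nonempty $I\subseteq[T]$ with $|I|\le d$, let $O(I,w)$ be the set $O_w$ computed from the basis of $(x_s)_{s\in I}$. Every set $O_w$ used by Algorithm 1 has this form: take $I$ to be the times that supply the basis vectors.

**Lemma 8.** With probability at least $1-\delta/3$, for all $I$, all $w\in\mathcal G^d$ and all intervals $P\subseteq[T]$, the sums
$$n=\sum_{t\in P}\mathbf 1[x_{t+1}\in O(I,w)],\qquad\bar n=\sum_{t\in P}p(O(I,w)\,|\,x_t,a_t)$$
satisfy $\bar n\le2n+\kappa$ and $n\le2\bar n+\kappa$.

*Proof.* The measures $p(\cdot|x,a)$ form a bounded subset of a space of dimension at most $d$. Choose among them a basis of their span whose volume is at least half the supremum. By Cramer's rule, every $p(\cdot|x,a)$ has coefficients in $[-2,2]$. Hence $p(\cdot|x,a)\le2d\,\nu$, where $\nu$ is the average of the chosen probability measures.

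Fix $I,w,P$. Let $\mathbb P'$ be the law of the trajectory when each $x_s$ with $s\in I\setminus\{1\}$ is replaced by an independent draw from $\nu$, made in advance. The true law is at most $(2d)^d\,\mathbb P'$.

Under $\mathbb P'$, condition on these draws, so that $O(I,w)$ is a fixed set. Let $n',\bar n'$ be the sums restricted to the steps with $t+1\notin I$. A Bernoulli variable $Y$ of mean $\pi$ satisfies $\mathbb Ee^{\pi/2-Y}\le1$ and $\mathbb Ee^{Y-2\pi}\le1$. So, by iterated conditioning and Markov's inequality,
$$\bar n'\le2n'+12d\iota\qquad\text{and}\qquad n'\le2\bar n'+6d\iota,$$
except with probability $2e^{-6d\iota}$. The omitted steps add at most $d$ to each sum.

A union bound gives total failure probability at most
$$T^d\,e^{2d\iota}\,T^2\cdot(2d)^d\cdot2e^{-6d\iota}\le2T^2e^{-2\iota}\le\delta/3.\qquad∎$$

Let $D_t^*=v^*(x_{t+1})-pv^*(x_t,a_t)$.

**Lemma 9.** With probability at least $1-\delta/3$, every interval $P\subseteq[T]$ of at most $L$ steps has $\sum_{t\in P}(D_t^*)^2\le15HL\iota$.

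*Proof.* Let $u=H/2-v^*\in[0,H]$. Assumption 1 gives $pu(x,a)\ge u(x)-2$, so $u(x)^2-(pu(x,a))^2\le4H$. Therefore
$$\mathbb E_t(D_t^*)^2\le\mathbb E_t\,u(x_{t+1})^2-u(x_t)^2+4H.$$

Fix a starting step, and consider the next $L$ steps, truncated at $T$. By telescoping, from any stopping time in this window the remaining sum of $(D_t^*)^2$ has conditional mean at most $H^2+4HL\le5HL$. It exceeds $5eHL$ with conditional probability at most $1/e$.

Cut the window each time the running sum passes $5eHL$, and restart the sum. Each piece totals at most $5eHL+H^2\le15HL$. A total above $15HL\iota$ requires $\iota$ cuts, which has probability at most $e^{-\iota}$. A union bound over the $T$ starting steps finishes the proof. ∎

For a phase $P_i$ with one of its two weight sequences, recorded or not, define $S_i$ and $U_i$ as in Section 4. Let $\bar S_i(f)=\sum_{t\in P_i}\alpha_t\,\mathbb E_tD_t(f)$.

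**Lemma 10.** With probability at least $1-\delta/3$, the following holds for every epoch, every $f\in\mathcal G^d\times\mathcal J$, and every list of at most $N$ distinct phases of that epoch, each with either weight sequence. If $U_i(f)\le V$ for all listed $i$, then
$$\sum_i\big(S_i(f)-\bar S_i(f)\big)^2\le\beta^2.$$

*Proof.* Let $\ell=10d\iota^2$ and $\eta=\sqrt{\ell/V}$. By (3), $\eta\le1/(4H)$.

Let $Y_t$ be $v_w(x_{t+1})$ minus the projection of $q_w(x_t,a_t)+J-r_t$ onto $[-H,H]$. Then $|Y_t|\le2H$ and $|Y_t|\le|D_t(f)|$. Also $Y_t-\mathbb E_tY_t=D_t(f)-\mathbb E_tD_t(f)$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, any $\lambda_t\in[-\eta,\eta]$ known before $x_{t+1}$ satisfies
$$\mathbb E_t\exp\Big(\lambda_t\big(D_t(f)-\mathbb E_tD_t(f)\big)-\lambda_t^2D_t(f)^2\Big)\le1.$$

Fix an epoch number, $f$, a list of $n\le N$ phase numbers with their weight choices, and a unit vector $y\in\mathbb R^n$. Take $\lambda_t=\eta y_i\alpha_t$ in the $i$-th listed phase and $\lambda_t=0$ elsewhere. This choice is known before $x_{t+1}$. Except with probability $e^{-\ell}$,
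$$\sum_iy_i\big(S_i(f)-\bar S_i(f)\big)\le\eta\sum_iy_i^2U_i(f)+\ell/\eta.$$
When every $U_i(f)\le V$, the right side is at most $2\sqrt{V\ell}$.

Let $y$ range over a $1/2$-net of the sphere, of size at most $5^n$. This bounds the Euclidean norm by $4\sqrt{V\ell}\le\beta$. The number of choices is at most $T\cdot e^{3d\iota}\cdot2(10T)^N\le2Te^{9d\iota^2}$. So the failure probability is at most $2Te^{-\iota}\le\delta/3$. ∎

## B Omitted Analysis in Section 3

**Proof of Lemma 1.** Under any actions, every level leads to level $1$, and level $1$ leads to every level. Both signs always have positive probability. So $M_b$ is ergodic.

The probability of moving to level $i$ and sign $s'$ is a function of $(j,s)$ plus
$$\frac{s'\gamma\Delta(1-\rho)}{2k}\,\rho^{i-j}\langle a,b_i\rangle\,\mathbf 1[j\le i].$$
Every function of $(j,s)$, including the reward, is linear in $(e_j,se_j)$. The displayed term is linear in $(\psi,\chi)$ by (1). This proves Assumption 2.

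For $v^*=s/\gamma$, direct calculation gives $r+pv^*=v^*-G$, where
$$G(x,a)=\frac\Delta k\sum_{i=j}^m(1-\rho)\rho^{i-j}\langle b_j-a,b_i\rangle.$$
Suppose $a$ differs from $b_j$ in $h$ coordinates. Then $\langle b_j-a,b_j\rangle=2h$, and $|\langle b_j-a,b_i\rangle|\le2h$ for all $i$. Hence $G\ge2(1-2\rho)\Delta h/k\ge\Delta h/k$, and $G=0$ at $a=b_j$. So Assumption 1 holds with $J^*=0$, $q^*=v^*-G$, and span $2/\gamma=H$. ∎

**Proof of Theorem 2.** The Bellman equation gives $-r_t=G(x_t,a_t)+pv^*(x_t,a_t)-v^*(x_t)$. Since $x_1$ minimizes $v^*$, telescoping yields
$$\mathbb E[\mathrm{Reg}_T]\ge\sum_{t=1}^T\mathbb E\,G(x_t,a_t).$$
Draw $b$ uniformly. The jump variables $Z_1,Z_2,\dots$ are independent of $b$ and of the learner's randomness, and they determine all levels.

Let $n=\lceil2/\rho\rceil\le33T/m$. Call step $t$ *fresh* if $Z_1+\dots+Z_{t-1}<m$ and the current level occurs at most $n$ times among steps $1,\dots,t$. Since $\mathbb EZ\le2\rho$, the first condition fails with probability at most $2\rho T/m=1/8$. If it holds and the second fails, then the last $n$ jumps were zero, which has probability at most $e^{-2}$. So each step is fresh with probability greater than $0.7$.

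Condition on the jump variables, and fix a fresh step $t$ at level $j$. Let $b$ and $b'$ differ only in coordinate $c$ of $b_j$. All levels up to time $t$ are at most $j$, so the observed prefixes are the same under $b$ and $b'$.

The conditional law of the next sign differs only on transitions that end at level $j$, and there are at most $n$ of these. On each, the two means $u,u'$ satisfy $|u-u'|\le4\gamma\Delta/k$. The KL divergence of one such transition is at most its $\chi^2$-divergence,
$$\frac{(u-u')^2}{1-u'^2}\le\frac{32\gamma\Delta^2}{k^2}=\frac{64\Delta^2}{Hk^2}.$$
By the chain rule, the two laws of the history through $a_t$ have KL divergence at most $64\cdot33/65^2<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Averaging over the pair, $a_{t,c}\ne b_{j,c}$ with probability at least $1/4$. Summing over $c$ and applying Lemma 1 gives
$$\mathbb E\,G(x_t,a_t)\ge0.7\cdot\Delta/4\ge\Delta/8.$$
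Thus the regret averaged over $b$ is at least $\Delta T/8$. The stated bound follows from $k\ge d/4$. ∎

**Proof of Theorem 3.** Draw $b$ uniformly, and commit to each of its bits independently with security parameter $\lambda$. A state is a bit string encoding a level $j$, a sign, and proposed openings of the commitments to $b_1,\dots,b_{j-1}$.

The circuit contains the commitments and checks the openings. If they are valid, the string represents the corresponding state of $M_b$, since perfect binding forces the opened prefix to be correct. Every other string represents the initial state of $M_b$.

Each string receives the features, reward and transitions of the state it represents. Next states carry the openings used to form the commitments. By Lemma 1, Assumptions 1 and 2 hold on all strings.

Only the comparison of $b$ with $b'$ in the previous proof changes. Fix the level sequence up to a fresh step $t$, at level $j$, and fix $b$ and $c$. The commitment to $b_{j,c}$ is not opened up to time $t$.

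Replace this commitment by a commitment to $+1$, keeping the transitions unchanged. The law of $a_{t,c}$ changes by $o(1)$ as $\lambda\to\infty$. Otherwise a polynomial-size circuit could break hiding: it would generate the other commitments and simulate these $t$ steps, with probabilities rounded to $\lambda$ bits.

After this replacement, the commitments and the revealed openings have the same law under $b$ and $b'$. Conditionally on them, the KL bound above applies. There are finitely many choices of $t$, level sequence, $b$ and $c$. Hence $\mathbb E\,G(x_t,a_t)\ge0.7\,(1/4-o(1))\Delta\ge\Delta/8$ for all $t$ once $\lambda$ is large. Some choice of $b$ and commitments attains the average. ∎

## C Omitted Analysis in Section 4

We work on the events of Lemmas 8–10, which hold together with probability at least $1-\delta$. By rule (a), for every $w\in\mathcal W$ at most $5\kappa$ steps of an epoch have $x_{t+1}\in O_w$. The first state of the epoch is outside $O_w$, so at most $5\kappa$ steps have $x_t\in O_w$.

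**Proof of Lemma 4.** Let $E_1,\dots,E_n$ be the epochs ended by rule (a), and let $O^{(j)}$ be a set that triggered the rule in $E_j$. Define
$$M_{ij}=\sum_{t\in E_i}p(O^{(j)}\,|\,x_t,a_t)\in[0,T].$$
By Assumption 2, $M$ has rank at most $d$.

The set $O^{(j)}$ contains no state observed up to the start of $E_j$. So Lemma 8 gives $\sum_{i<j}M_{ij}\le\kappa$, and hence $\sum_{i<j}M_{ij}^2\le\kappa^2$. The same set is entered $5\kappa$ times during $E_j$, so Lemma 8 also gives $M_{jj}\ge2\kappa$.

Lemma 7, with $n,d\le T$, yields $n\le d\ln(1+T^4)<N$. At most one further epoch is unfinished. ∎

**Lemma 11.** Every phase $P$, with chosen candidate $g=(w,J)$, satisfies $\sum_{t\in P}(J-r_t)\le8\beta$. Moreover, $\sum_{t\in P}\alpha_t^2D_t(g)^2\le V$ for both weight sequences.

*Proof.* Write $v_t=v_w(x_t)$ and $\hat D_t=r_t-J+v_{t+1}-v_t$, so that $|\hat D_t|\le3H$. If $x_t\notin O_w$, the greedy choice gives $D_t(g)=\hat D_t$. If $x_t\in O_w$, both weights vanish. By rule (b), both weighted sums have magnitude at most $7\beta+3H$ at the end of the phase.

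Telescoping, and using (3),
$$\sum_{t\in P}(J-r_t)\le-\sum_{t\in P}\hat D_t+2H\le7\beta+3H+15\kappa H+2H\le8\beta.$$

For the second claim, use the identity
$$(v_{t+1}-v_t)^2=v_{t+1}^2-v_t^2-2v_t\hat D_t+2v_t(r_t-J),$$
together with $v_t\hat D_t=H\alpha_t^{(2)}D_t(g)$. Summing over $P$ gives
$$\sum_{t\in P}(v_{t+1}-v_t)^2\le H^2+2H(7\beta+3H)+4HL.$$
Therefore, by (3),
$$\sum_{t\in P}\hat D_t^2\le2\sum_{t\in P}(v_{t+1}-v_t)^2+8L\le28H\beta+24HL\le V.\qquad∎$$

**Proof of Lemma 5.** Fix an epoch. We first construct a candidate that stays feasible, and then count the records.

*A feasible candidate.* Evaluate the linear function $q^*$ at the basis vectors, and round these values toward zero to obtain $\tilde w\in\mathcal G^{d'}$. Round $J^*$ up to $\tilde J\in\mathcal J$, and let $\tilde f=(\tilde w,\tilde J)$.

At covered states, $|q_{\tilde w}-q^*|\le1/T$. So $O_{\tilde w}\cap\mathcal X$ is exactly the set of uncovered states of $\mathcal X$, and $\tilde w\in\mathcal W$.

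All weights vanish at uncovered states. At a covered $x_t$, the identity $D_t^*=r_t-J^*+v^*(x_{t+1})-q^*(x_t,a_t)$ gives
$$|D_t(\tilde f)-D_t^*|\le3/T+H\,\mathbf 1[x_{t+1}\in O_{\tilde w}].\tag{4}$$
By (3), (4) and Lemma 9, every record has
$$U_i(\tilde f)\le45HL\iota+27+15\kappa H^2\le V.$$

By Lemma 8, the conditional probabilities of entering $O_{\tilde w}$ sum to at most $11\kappa$ over the epoch. Under Assumption 3 they are zero. Since $\mathbb E_tD_t^*=0$ and the records are disjoint, (4) gives
$$\sum_i|\bar S_i(\tilde f)|\le3+11\kappa H\le\beta.$$
With Lemma 10, $\tilde f$ satisfies (2) as long as there are at most $N$ records. During that time, the chosen candidate is feasible and has $J\ge\tilde J\ge J^*$.

*Counting the records.* Suppose the epoch reaches $N$ records, produced by candidates $g_1,\dots,g_N$, and let $M_{ij}=\bar S_i(g_j)$. For each $f$,
$$\mathbb E_tD_t(f)=\Phi(x_t,a_t)^\top\Big(\theta-J\mu(\mathcal X)+\int v_w\,d\mu\Big)-q_w(x_t,a_t).$$
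This is a linear function of $\Phi(x_t,a_t)$ that is fixed throughout the epoch. Hence $M$ has rank at most $d$. At covered states its magnitude is at most $2+H+dH$, so $|M_{ij}|\le3dHT$.

The candidate $g_j$ satisfied (2) for the first $j-1$ records. So Lemma 10 gives $\sum_{i<j}M_{ij}^2\le(3\beta)^2$. Rule (b) gives $|S_j(g_j)|\ge7\beta$, and Lemma 11 gives $U_j(g_j)\le V$. So Lemma 10 also gives $|M_{jj}|\ge6\beta$.

Apply Lemma 7 with $\epsilon=3\beta\ge3H$. Since the number of records and $d$ are both at most $T$, we get $N\le d\ln(1+T^6)<N$, a contradiction. So the epoch has fewer than $N$ records, and $\tilde f$ is feasible throughout it. ∎

**Proof of Theorem 6.** Since $\mathrm{Reg}_T\le2T$, we may assume $T\ge d^3H$ in (a) and $T\ge d^2H$ in (b).

There are at most $K$ epochs, by Lemma 4 in (a) and by construction in (b). By Lemma 5, each has at most $N-1$ recorded phases. It has at most one further phase that ends through rule (a) or at time $T$. All other phases have length $L$. So there are at most $KN+T/L\le2KN$ phases.

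By Lemmas 5 and 11, each phase has regret at most $8\beta$. Therefore
$$\mathrm{Reg}_T\le16KN\beta=O\Big(\sqrt{KN\,dHT\iota^3}+KN\,dH\iota^2\Big).$$
With $K=N=6d\iota$, this is $O(\iota^{5/2}\sqrt{d^3HT}+\iota^4d^3H)$, which proves (a). With $K=1$, it is $O(\iota^2d\sqrt{HT}+\iota^3d^2H)$, which proves (b). ∎
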